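\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Graph}{Graph}

\title{``How often does nothing happen?''\\
Reconstructing Positive ProbLog Programs by Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned probabilistic logic program may fit the data perfectly and still give wrong answers to counterfactual queries. Rückschloß and Weitkämper address this with a theorem stating that an acyclic proper positive ProbLog program in normal form is determined by its dependency graph and its distribution. Their proof tacitly assumes that the events it conditions on have positive probability, and we show that the statement is false without a further assumption. Under their tacit assumption, and even under a weaker one, we prove the theorem in a few lines: one division yields both the presence and the probability of a clause. We also determine exactly for which programs the original statement holds.
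\end{abstract}

\section{Introduction}

A patient who stayed at home and did not recover may wonder whether a drug would have helped. A ProbLog program \cite{Problog} can answer such a question, since its clauses describe mechanisms that continue to operate when circumstances change \cite{fcm,whatif}. Observations, however, only show us a distribution. When can the mechanisms be read off from it?

Rückschloß and Weitkämper \cite[Theorem~1]{RW} state that this is always possible for acyclic proper positive programs in normal form, once the class dependency graph is known. To see that some care is needed, consider a drug that is only given in hospital:
\begin{align*}
&0.5::\mathit{admitted} && 0.5::\mathit{treated}\leftarrow \mathit{admitted}\\
&0.5::\mathit{recovered} && 0.5::\mathit{recovered}\leftarrow \mathit{admitted}.
\end{align*}
We complete these four clauses to a program in two ways:
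\begin{align*}
&\mathbf{P}_1: && 0.5::\mathit{recovered}\leftarrow \mathit{treated}\\
&\mathbf{P}_2: && 0.5::\mathit{recovered}\leftarrow \mathit{treated},\mathit{admitted}.
\end{align*}
Both programs satisfy all hypotheses of \cite[Theorem~1]{RW}, and they have the same graph. As every treated patient has been admitted, the two final clauses apply in exactly the same worlds, so the distributions coincide too. \emph{Hence the theorem is false as printed.} The difference also matters to our patient, who was not admitted and did not recover. Had she been treated at home, she would have recovered with probability $0.5$ according to $\mathbf{P}_1$ and with probability $0$ according to $\mathbf{P}_2$.

The reason is that treatment at home is never observed. The proof in \cite{RW} conditions on every truth value assignment to the parents of a proposition, and so presupposes that each of them has positive probability. In this contribution, we give a simpler proof that covers all programs with this property, and more. We then settle separately which of the remaining programs satisfy the printed statement.

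The argument in \cite{RW} is the only earlier proof known to us. It combines an induction over the graph, Pearl's exchange of observations and interventions, an inclusion--exclusion formula, a test for the presence of a clause and a recursion for the probabilities. We need only a recursion. The other four steps disappear when we ask how often the effect \emph{fails} and regard a missing clause as a clause of probability zero.

The product formula that we use is the classical noisy-OR \cite{Pearl}. Wurm et al.~\cite[Definition~11]{Wurm} adopt it as the semantics of ProbLog when they study whether the distribution determines the graph. The idea of isolating a conjunctive cause by dividing failure probabilities appears, for two causes, in Novick and Cheng \cite{NC}. Related constructions for many causes are the recursive noisy-OR of Lemmer and Gossink \cite{LG} and the noisy-logical distribution of Yuille and Lu \cite{YL}.

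\section{Foundations}

We work in the setting of \cite{RW} and fix a finite set $\mathfrak{I}$ of internal propositions. A \textbf{positive ProbLog clause} $\alpha::h\leftarrow S$ consists of a \textbf{probability} $\alpha$, an \textbf{effect} $h\in\mathfrak{I}$ and a set of \textbf{causes} $S\subseteq\mathfrak{I}$. If $S$ is empty, we call it a \textbf{fact} for $h$. The \textbf{class dependency graph} $\Graph(\mathbf{P})$ of a finite set $\mathbf{P}$ of such clauses has the nodes $\mathfrak{I}$ and an edge from each cause of a clause to its effect. We write $\pa(h)$ for the set of parents of $h$.

Throughout, a \textbf{program} is a finite set of positive ProbLog clauses such that the graph is acyclic, all probabilities lie strictly between $0$ and $1$, and no two clauses agree in both effect and causes. The \textbf{acyclic proper positive programs in normal form} of \cite{RW} are those programs that also contain a fact for every sink. We will not need this last condition. Requiring facts for the sources, instead or in addition, would not exclude the counterexample of the introduction.

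For $h\in\mathfrak{I}$ and $S\subseteq\pa(h)$, let $p(h,S)$ be the probability of the clause with effect $h$ and causes $S$, and put $p(h,S):=0$ if there is no such clause. To reconstruct a program is to find the numbers $p(h,S)\in[0,1)$.

The \textbf{FCM-semantics} \cite{fcm} of a program is the system of Boolean equations
\begin{equation}\label{eq:fcm}
h:=\bigvee_{S\subseteq\pa(h)}\Bigl(u(h,S)\wedge\bigwedge_{s\in S}s\Bigr)
\qquad(h\in\mathfrak{I}),
\end{equation}
where the $u(h,S)$ are mutually independent and true with probability $p(h,S)$. Missing clauses contribute only disjuncts of probability zero. By acyclicity the system has a unique solution, in which $h$ is a function of the variables $u(g,\cdot)$ such that $g$ is $h$ or an ancestor of $h$. The \textbf{induced distribution} $\pi$ is the distribution of this solution. Interventions and counterfactuals are evaluated by replacing some of the equations with constants while keeping the variables $u(h,S)$ \cite{whatif}.

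Finally, for $T\subseteq\pa(h)$ let $E(h,T)$ be the event that the true parents of $h$ are exactly those in $T$. We call $T$ \textbf{observable} for $h$ if $\pi(E(h,T))>0$. A program is \textbf{fully observable} if every $T\subseteq\pa(h)$ is observable for $h$, for every $h$. This says precisely that the conditional probabilities $\mathrm{Ind}^{\mathbf{P}}_h(T)=\pi(h\mid E(h,T))$, on which the proof in \cite{RW} is built, are defined. Both notions depend only on the graph and the distribution.

\begin{example}
In the programs of the introduction, $\{\mathit{treated}\}$ is not observable for $\mathit{recovered}$, whereas the other three sets of parents are.
\end{example}

\section{Results}

We begin with the reconstruction theorem. Its last sentence is \cite[Theorem~1]{RW} with the tacit hypothesis made explicit.

\begin{theorem}\label{thm:main}
Let $\mathbf{P}$ be a program in which the set of causes of each clause is observable for its effect. Then $\mathbf{P}$ is reconstructed from $\Graph(\mathbf{P})$ and $\pi$ by the following recursion on $|T|$. If $T\subseteq\pa(h)$ is not observable for $h$, then $p(h,T)=0$. Otherwise,
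\begin{equation}\label{eq:rec}
p(h,T)=1-\frac{\pi(\neg h\mid E(h,T))}{\prod_{S\subsetneq T}\bigl(1-p(h,S)\bigr)}.
\end{equation}
In particular, a fully observable program is the only program with its class dependency graph and its distribution.
\end{theorem}

\begin{proof}
For unobservable $T$ the claim is the hypothesis, so let $T$ be observable. On the event $E(h,T)$, Equation~(\ref{eq:fcm}) says that $h$ is false if and only if $u(h,S)$ is false for all $S\subseteq T$. The event $E(h,T)$ is independent of the family $u(h,\cdot)$, because it is determined by the $u(g,\cdot)$ for ancestors $g$ of $h$, and $h$ is not its own ancestor. Hence
\begin{equation}\label{eq:prod}
\pi(\neg h\mid E(h,T))=\prod_{S\subseteq T}\bigl(1-p(h,S)\bigr).
\end{equation}
No factor is zero, and solving for the factor with $S=T$ gives~(\ref{eq:rec}). If $\mathbf{P}$ is fully observable, then so is every program with the same graph and distribution, and the same recursion computes them all.
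\end{proof}

The first part of the theorem also applies to programs that are not fully observable, such as $\mathbf{P}_2$ from the introduction. It identifies them among the programs that satisfy its hypothesis.

\begin{example}
Consider the fully observable program
\begin{align*}
&0.5::a && 0.5::b && 0.5::h && 0.5::h\leftarrow a && 0.5::h\leftarrow b.
\end{align*}
For $T=\emptyset,\{a\},\{b\},\{a,b\}$ the probabilities $\pi(\neg h\mid E(h,T))$ are $\frac12,\frac14,\frac14,\frac18$. The recursion returns $\frac12,\frac12,\frac12,0$, and thus detects that there is no clause $h\leftarrow a,b$. The test in \cite{RW} accepts $T$ as a set of causes whenever $\pi(h\mid E(h,T))$ exceeds the value at every proper subset of $T$. Since $\frac78>\frac34>\frac12$, it would wrongly accept $\{a,b\}$. So dropping the test also removes an error from the original argument.
\end{example}

\begin{remark}\label{rem:syntax}
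Full observability can often be seen from the syntax. It holds if
\begin{enumerate}
\item[(i)] every proposition has a fact, or
\item[(ii)] every source has a fact, and no parent of a node is an ancestor of another parent of that node.
\end{enumerate}
Given $T\subseteq\pa(h)$, let $M$ be $T$ in case~(i), and $T$ together with all ancestors of its elements in case~(ii). In both cases $M\cap\pa(h)=T$, and each $g\in M$ is the effect of a clause whose causes lie in $M$. With positive probability, the true variables $u(g,S)$ are exactly those that belong to clauses with effect in $M$. In that event, making exactly the propositions in $M$ true solves~(\ref{eq:fcm}), and so $E(h,T)$ occurs.
\end{remark}

\begin{remark}
If we bring about $E(h,T)$ by intervening on the parents of $h$, the probability of $\neg h$ is the product in~(\ref{eq:prod}) whether or not $T$ is observable. From these interventional probabilities, the recursion~(\ref{eq:rec}) therefore reconstructs every program, without any further hypothesis.
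\end{remark}

The derivation of~(\ref{eq:prod}) is valid for every program and every observable $T$. This lets us delimit the printed statement exactly. The following complement is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:exact}
A program $\mathbf{P}$ is the only program with its class dependency graph and its distribution if and only if, for every $h$, the zero function is the only real function $d$ on the subsets of $\pa(h)$ such that
\begin{enumerate}
\item[(a)] $\sum_{S\subseteq T}d(S)=0$ for every $T$ that is observable for $h$, and
\item[(b)] $d(S)\geq 0$ whenever $p(h,S)=0$.
\end{enumerate}
The same equivalence holds within the class of programs that have a fact for every sink.
\end{theorem}

\begin{proof}
Let $\mathbf{Q}\neq\mathbf{P}$ be a program with the same graph and distribution, and denote its parameters by $q$. Choose $h$ with $q(h,\cdot)\neq p(h,\cdot)$. Then
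\[
d(S):=\log\bigl(1-p(h,S)\bigr)-\log\bigl(1-q(h,S)\bigr)
\]
is not the zero function. It satisfies~(a) by~(\ref{eq:prod}), and~(b) because $q(h,S)\geq0$.

Conversely, suppose that $d\neq0$ satisfies (a) and (b) for some $h$. Define
\[
1-q(h,S):=\bigl(1-p(h,S)\bigr)\,e^{-\varepsilon d(S)}
\]
and leave the parameters of all other effects unchanged. For small $\varepsilon>0$ we have $q(h,S)\in(0,1)$ where $p(h,S)>0$, and by~(b) we have $q(h,S)\in[0,1)$ elsewhere. We obtain a program $\mathbf{Q}\neq\mathbf{P}$ in which no clause, and in particular no fact, has been lost. Any new clause has effect $h$ and causes in $\pa(h)$, so the graph is unchanged.

It remains to compare the distributions. A set $M\subseteq\mathfrak{I}$ is the set of true propositions if and only if it satisfies each equation in~(\ref{eq:fcm}), and different equations involve disjoint sets of the variables $u$. Therefore
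\[
\pi(M)=\prod_{g\notin M}c_g\prod_{g\in M}(1-c_g),
\qquad\text{where}\quad
c_g:=\prod_{S\subseteq M\cap\pa(g)}\bigl(1-p(g,S)\bigr),
\]
and likewise for $\mathbf{Q}$. If $\pi(M)>0$, then $M\cap\pa(h)$ is observable for $h$, so by~(a) replacing $p$ with $q$ changes no $c_g$. Thus $\mathbf{Q}$ gives each such $M$ the probability $\pi(M)$. As these probabilities sum to one, $\mathbf{Q}$ induces $\pi$.
\end{proof}

Lastly, Theorem~\ref{thm:main} yields the application to structure learning from \cite[Corollary~1]{RW} in the following form.

\begin{corollary}
Let the data be generated by a fully observable program $\tilde{\mathbf{P}}$, for instance by one as in Remark~\ref{rem:syntax}. If a learner returns a program with the graph and the distribution of $\tilde{\mathbf{P}}$, then it returns $\tilde{\mathbf{P}}$ itself, and its output answers every counterfactual query correctly.~$\square$
\end{corollary}

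\section{Conclusion}

Given its true parents, a proposition fails exactly when all applicable clauses fail. Dividing out the clauses with fewer causes leaves a single unknown, and this is all that is needed to reconstruct a positive program. The statement printed in \cite{RW} does not hold in general, as clauses may differ only in situations that never occur. Theorem~\ref{thm:main} establishes it whenever the conditional probabilities in the original argument are defined, and Theorem~\ref{thm:exact} decides all remaining cases. For programs that cannot be reconstructed, it would be useful to know which individual counterfactual queries are nevertheless determined by the graph and the distribution.

\begin{thebibliography}{9}

\bibitem{Problog}
L.~De Raedt, A.~Kimmig \& H.~Toivonen (2007): \emph{ProbLog: A Probabilistic Prolog and Its Application in Link Discovery}. In: Proceedings of IJCAI 2007, pp.~2462--2467.

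\bibitem{whatif}
R.~Kiesel, K.~Rückschloß \& F.~Weitkämper (2023): \emph{``What if?'' in Probabilistic Logic Programming}. Theory and Practice of Logic Programming 23(4), pp.~884--899.

\bibitem{LG}
J.~F.~Lemmer \& D.~E.~Gossink (2004): \emph{Recursive Noisy OR -- A Rule for Estimating Complex Probabilistic Interactions}. IEEE Transactions on Systems, Man, and Cybernetics, Part~B 34(6), pp.~2252--2261.

\bibitem{NC}
L.~R.~Novick \& P.~W.~Cheng (2004): \emph{Assessing Interactive Causal Influence}. Psychological Review 111(2), pp.~455--485.

\bibitem{Pearl}
J.~Pearl (1988): \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

\bibitem{fcm}
K.~Rückschloß \& F.~Weitkämper (2022): \emph{Exploiting the Full Power of Pearl's Causality in Probabilistic Logic Programming}. In: ICLP 2022 Workshops, CEUR Workshop Proceedings 3193.

\bibitem{RW}
K.~Rückschloß \& F.~Weitkämper (2023): \emph{``Would life be more interesting if I were in AI?'' Answering Counterfactuals based on Probabilistic Inductive Logic Programming}. In: Proceedings of ICLP 2023, EPTCS. arXiv:2308.15883.

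\bibitem{Wurm}
Z.~Wurm, K.~Rückschloß \& F.~Weitkämper (2026): \emph{From Probability to Causality in Probabilistic Logic Programming}. arXiv:2608.07230.

\bibitem{YL}
A.~L.~Yuille \& H.~Lu (2007): \emph{The Noisy-Logical Distribution and its Application to Causal Inference}. In: Advances in Neural Information Processing Systems 20, pp.~1673--1680.

\end{thebibliography}
\end{document}
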